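# The Ambient Dimension in Minimax Manifold Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional manifold in $\mathbb R^D$ can be recovered from a uniform sample on a round tube around it with Hausdorff error about $n^{-2/(d+2)}$, whatever the value of $D$. We show that this independence of $D$ does not survive an arbitrarily small, smooth uncertainty in the shape of the tube. If the normal cross-sections are only known to be centrally symmetric, the manifold is still identifiable, but the minimax exponent becomes $\frac{2(D+3)}{(D+1)(d+4)}$. If, in addition, the density is only known to be nearly constant, the exponent becomes $\frac{2}{D+1}$, which depends on the ambient dimension alone.

**Keywords:** Manifold learning, Minimax lower bounds, Support estimation.

## 1. Introduction

Let $M\subset\mathbb R^D$ be an unknown compact manifold of dimension $1\le d<D$. We observe independent copies $Y_1,\dots,Y_n$ of
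$$Y=\xi+Z,$$
where $\xi\in M$ and the noise $Z$ is perpendicular to $M$ at $\xi$. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012a), henceforth GPVW, studied the case where $Z$ ranges over a round disc of radius $\sigma$ in the normal space. They obtained the Hausdorff rate $n^{-2/(d+2)}$, up to logarithms. Their central conclusion is that $D$ does not enter the exponent, although the data fill a $D$-dimensional set.

This paper determines how far that conclusion extends. We keep the noise perpendicular and bounded, and allow two small departures from the uniform law on a round tube.

- The set in which $Z$ ranges, called the *fiber*, remains symmetric about $\xi$. Its radius is $\sigma+w$, for an unknown function $w$ with $C^2$ norm at most $\eta$.
- The density of $Y$ may vary over its support by a factor $\lambda\ge1$.

The resulting class $\mathcal Q(\eta,\lambda)$ is defined in Section 2. Each of its members determines $M$. Write
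$$R_n(\eta,\lambda)=\inf_{\hat M}\ \sup_{Q\in\mathcal Q(\eta,\lambda)}\mathbb E_Q\big[H(\hat M,M)\big],\qquad r(d,D)=\frac{2(D+3)}{(D+1)(d+4)},$$
where $H$ is the Hausdorff distance. The main result is a pair of lower bounds, proved in Section 3.

**Theorem 1.** *Assume the conditions of Section 2, with any $\eta>0$.*

*(a) There is $c>0$ such that $R_n(\eta,1)\ge c\,n^{-r(d,D)}$ for all large $n$.*

*(b) If $\lambda>1$, then for every $\alpha>0$ we have $R_n(\eta,\lambda)\ge n^{-\frac2{D+1}-\alpha}$ for all large $n$. This remains true if $M$ is known to be a round sphere and only its radius is unknown.*

Both exponents are exact. The matching upper bounds are proved in Sections 4 and 5, together with a bound showing that an unknown density costs nothing when the fibers are round.

**Theorem 2.** *Assume the conditions of Section 2. There is $C$ such that, for all large $n$,*

*(a) $R_n(\eta,1)\le C(\log n)^{(D-d-1)/2}\,(\log n/n)^{r(d,D)}$;*

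*(b) $R_n(\eta,\lambda)\le C(\log n/n)^{2/(D+1)}$;*

*(c) $R_n(0,\lambda)\le C(\log n/n)^{2/(d+2)}$.*

The minimax exponents are therefore as follows.

| | uniform density ($\lambda=1$) | unknown density ($\lambda>1$) |
|---|---|---|
| round fibers ($\eta=0$) | $\dfrac2{d+2}$ | $\dfrac2{d+2}$ |
| symmetric fibers ($\eta>0$) | $\dfrac{2(D+3)}{(D+1)(d+4)}$ | $\dfrac2{D+1}$ |

The four entries agree when $D=d+1$. In every higher codimension, the entries of the second row are strictly smaller than $2/(d+2)$. For a curve in $\mathbb R^3$, the exponent falls from $2/3$ to $3/5$ and then to $1/2$. As $D\to\infty$, $r(d,D)$ decreases to the nonparametric regression exponent $2/(d+4)$. The last entry is the exponent for estimating an arbitrary smooth set in $\mathbb R^D$, so in that case a low intrinsic dimension does not improve the exponent at all.

*Related Work.* Kim and Zhou (2015) showed how to recover logarithmic factors in lower bounds for manifold estimation. For $C^k$ manifolds and centered perpendicular noise, Aamari and Levrard (2019) proved the lower bound $(\sigma/n)^{k/(k+d)}$. Aizenbud and Sober (2021) gave an algorithm with pointwise rate $n^{-k/(2k+d)}$ for uniform samples from a round tube. Puchkin and Spokoiny (2019) obtained upper and lower bounds with exponent $2/(d+4)$ for small, centered, nearly perpendicular noise. Under Gaussian noise the rate is logarithmic (Genovese et al., 2012b). None of these exponents involves $D$, and we know of no earlier lower bound for perpendicular noise whose exponent does.

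Exponents involving $D$ are familiar in set estimation. A smooth support can be estimated at rate $(\log n/n)^{2/(D+1)}$ (Korostelev and Tsybakov, 1993; Rodríguez-Casal, 2007). From a uniform sample, its volume can be estimated at rate $n^{-(D+3)/(2D+2)}$ (Gayraud, 1997; Baldin and Reiß, 2016; Arias-Castro et al., 2016). Section 4 localizes the sample-splitting argument used for the volume. It also borrows two ideas from GPVW: thin slabs, and the common normal at a point of maximal distance.

Moment matching and its Poissonized form go back to Lepski et al. (1999) and Wu and Yang (2016), among others. Aronow and Lopatto (2026) use moment matching for variance estimation under a rough design density. The difficulty here is that the displacement of $M$ must be hidden on whole spheres in the boundary of the support. The random perturbations of a smooth boundary must then overlap, so the usual product of disjoint cells is not available.

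*Notation.* We write $m=D-d$, $V$ for Lebesgue measure, $d_M$ for the distance to $M$, and $\mathbb S^k$ for the unit sphere in $\mathbb R^{k+1}$. Total variation distance is $\mathsf{TV}$. Squared Hellinger distance is $\mathsf{Hel}^2=\int(\sqrt p-\sqrt q)^2$, so that $\mathsf{TV}\le\mathsf{Hel}$. The constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on the fixed parameters of the model and may change from line to line.

## 2. Model Assumptions

### 2.1 Manifold Conditions

Fix $\kappa>0$ and a compact set $\mathcal K\subset\mathbb R^D$ containing the ball of radius $3\kappa$ about the origin. Let $\mathcal M$ be the set of smooth, compact, $d$-dimensional submanifolds of $\mathcal K$ without boundary whose reach is at least $\kappa$. Thus every point with $d_M<\kappa$ has a unique nearest point $\pi(\cdot)$ on $M$.

Let $P_x$ be the orthogonal projection onto $T_xM$, and let
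$$UM=\{(x,\theta):x\in M,\ \theta\in T_x^\perp M,\ |\theta|=1\}.$$
Parts 1–4 of the next lemma are standard; see Federer (1959, Section 4) and Niyogi et al. (2008).

**Lemma 3.** *Let $M\in\mathcal M$.*

1. *The second fundamental form of $M$ has norm at most $1/\kappa$. For $x,x'\in M$, we have $|(I-P_x)(x'-x)|\le|x'-x|^2/(2\kappa)$.*
2. *The map $\pi$ is smooth on $\{d_M<\kappa\}$. If $v\in T_x^\perp M$ and $|v|<\kappa$, then $\pi(x+v)=x$ and $D\pi(x+v)=(I-\mathrm{II}_v)^{-1}P_x$, where the shape operator $\mathrm{II}_v$ has norm at most $|v|/\kappa$. If $v\neq0$, then $\nabla d_M(x+v)=v/|v|$.*
3. *$\mathsf{Vol}(M)\le C$, and $\mathsf{Vol}(M\cap B(x,s))\ge cs^d$ for $x\in M$ and $s\le\kappa/2$.*
4. *A diffeomorphism of $\mathbb R^D$ that is close enough to the identity in $C^2$ reduces the reach of $M$ by at most a quarter.*
5. *If $M'\in\mathcal M$, $H(M,M')\le\delta\le1$, $x\in M$, $x'\in M'$ and $|x-x'|\le\delta$, then $\|P_x-P'_{x'}\|\le C\sqrt\delta$.*

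*Proof of part 5.* Follow the geodesic of $M'$ from $x'$ with unit velocity $e$ for time $\sqrt\delta$. Its endpoint is within $\delta$ of some $x''\in M$, so $x''-x=\sqrt\delta\,e+O(\delta)$. Part 1 gives $|(I-P_x)e|\le C\sqrt\delta$. This suffices because the two tangent spaces have the same dimension. ∎

### 2.2 Distributional Assumptions

Fix $0<\sigma<\kappa$, $\lambda\ge1$ and $0\le\eta\le\eta_0$. Here $\eta_0>0$ is a small constant depending only on $d,D,\kappa,\sigma$.

A *symmetric tube* around $M\in\mathcal M$ is a set
$$S=\{\Psi\le0\},\qquad \Psi=d_M-\sigma-w,$$
where $w\in C^2(\mathbb R^D)$ satisfies $|w|,|\nabla w|,\|\nabla^2w\|\le\eta$, and
$$x+v\in S\iff x-v\in S\qquad(x\in M,\ v\in T_x^\perp M,\ |v|<\kappa).$$
The class $\mathcal Q(\eta,\lambda)$ consists of the distributions with a density $q$ that vanishes off some symmetric tube $S$ and satisfies $\sup_Sq\le\lambda\inf_Sq$. Then $c\le q\le C$ on $S$. With $\xi=\pi(Y)$ and $Z=Y-\xi$, the noise is exactly perpendicular.

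GPVW define their distribution by drawing $\xi$ uniformly on $M$ and $Z$ uniformly on a round fiber. In the proof of their lower bound they take it to be uniform on the tube. The two laws differ by a bounded Jacobian. The second gives exactly $\mathcal Q(0,1)$, and the first belongs to $\mathcal Q(0,\lambda)$ with $\lambda=\big(\frac{\kappa+\sigma}{\kappa-\sigma}\big)^d$.

We will need the radial function of a tube. Put $s_0=\frac14\min(\sigma,\kappa-\sigma)$. The function $\Psi$ is 2-Lipschitz. On the shell $\{|d_M-\sigma|\le2s_0\}$ it has bounded second derivatives, and $|\nabla\Psi-\nabla d_M|\le\eta$. Hence there is $c_0>0$ with the following property. For $(x,\theta)\in\mathbb R^D\times\mathbb R^D$ within $c_0$ of $UM$,
$$\partial_s\Psi(x+s\theta)\ge\tfrac12\qquad\text{for }|s-\sigma|\le s_0,\tag{1}$$
and $\Psi(x+s\theta)$ has exactly one zero $s=\rho_S(x,\theta)$ in this range.

By the implicit function theorem, $\rho_S$ has bounded first and second derivatives. Symmetry says that $\rho_S(x,\theta)=\rho_S(x,-\theta)$ when $x\in M$ and $\theta\in T_x^\perp M$, including when $|\theta|$ is only close to 1.

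**Lemma 4.** *There is $b_0>0$ such that the following hold for symmetric tubes $S,S'$ around $M,M'$.*

1. *If $S\ne S'$, one of $S\setminus S'$ and $S'\setminus S$ contains an ellipsoid of volume at least $cH(S,S')^{(D+1)/2}$.*
2. *If $H(S,S')\le b\le b_0$, then $|\Psi|\le2b$ on $S\triangle S'$ and on $\partial S'$.*
3. *If $H(S,S')\le b\le b_0$, then $H(M,M')\le4b$. In particular, $S$ determines $M$.*

*Proof.* By Taylor's formula for $\Psi$, there is $r_0>0$ such that every boundary point of a tube has an inner and an outer tangent ball of radius $r_0$.

*1.* Suppose that $z\in S$ is at distance $H(S,S')$ from $S'$. Let $\delta=\min(H(S,S'),r_0)\ge cH(S,S')$. The point $z$ lies in a closed ball of radius $r_0$ contained in $S$. It is also within $r_0-\delta$ of the center of an open ball of radius $r_0$ that misses $S'$. The intersection of these balls contains an ellipsoid with one semi-axis $c\delta$ and the others $c\sqrt\delta$.

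*2.* Every point of $S'$ is within $b$ of $S$, so $\Psi\le2b$ on $S'$. If $z\in S\setminus S'$, move $z$ a distance $b$ directly away from its nearest point in $S'$. The new point is more than $b$ from $S'$, so it lies outside $S$. Hence $\Psi\ge-2b$ off $S'$. Both claims follow.

*3.* For $x\in M$, the ball $B(x,\sigma-\eta)$ lies in $S$, so $d_{M'}\le\sigma+\eta+b<\kappa$ on this ball. Along a normal ray of $M'$ through $x$, the function $d_{M'}$ grows at unit speed until it reaches $\kappa$. Thus $d_{M'}(x)\le2\eta+b$. Exchanging the manifolds gives $\delta:=H(M,M')\le2\eta+b<c_0$.

Assume $\delta>0$ and, without loss of generality, that $\delta=d_M(x')$ with $x'\in M'$. Since $x'$ maximizes $d_M$ on $M'$, the vector $\theta=\nabla d_M(x')$ is normal to $M'$ at $x'$. It is also normal to $M$ at $x'-\delta\theta$. Symmetry of the two tubes gives
$$\rho_{S'}(x',-\theta)-\rho_{S'}(x',\theta)=0,\qquad \rho_S(x',-\theta)-\rho_S(x',\theta)=2\delta .$$
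By part 2 and (1), $|\rho_S-\rho_{S'}|\le4b$ at $(x',\pm\theta)$. So $2\delta\le8b$. ∎

## 3. Minimax Lower Bound

We use Le Cam's method for mixtures (Yu, 1997) in Poissonized form. Fix $\Lambda=Cn$ such that $\Lambda V(S)\ge4n$ for every symmetric tube $S$.

**Lemma 5.** *For $i=0,1$, let $M_i\in\mathcal M$ and let $\mu_i\ge0$ be a random integrable function; all may depend on $n$. Suppose that, with probability $1-o(1)$, we have $\Lambda\int\mu_i\ge2n$ and $\mu_i$ is proportional to a density in $\mathcal Q(\eta,\lambda)$ with manifold $M_i$. Let $\mathbb P_i$ be the law of the Poisson process with random intensity $\Lambda\mu_i$. If $\mathsf{TV}(\mathbb P_0,\mathbb P_1)\le1/2$, then $R_n(\eta,\lambda)\ge H(M_0,M_1)/10$ for large $n$.*

*Proof.* The process has at least $n$ points with probability $1-o(1)$. Given $\mu_i$ and this event, $n$ points drawn from it without replacement are an i.i.d. sample from $\mu_i/\int\mu_i$. Apply to them an estimator with maximal risk $R$, and select the nearer of $M_0$ and $M_1$. By Markov's inequality, the two error probabilities of this test sum to at most $4R/H(M_0,M_1)+o(1)$. They also sum to at least $1/2$. ∎

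### 3.1 A Geometric Construction

Let $M_0=2\kappa\,\mathbb S^d\times\{0\}\subset\mathbb R^{d+1}\times\mathbb R^{m-1}$, and let
$$M_1=\{(2\kappa+f(y))\,y:\ y\in\mathbb S^d\}\times\{0\}.$$
There are two parameters, a cell width $\ell$ and a number $0<\epsilon\le1/4$. Put $\gamma=a\epsilon\ell^2$, where $a>0$ is a small constant. Fix a smooth $\chi:\mathbb R^{d+1}\to[0,1]$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. We use two choices of $f$.

- **(A) A bump.** $f(y)=\gamma\,\chi((y-y_0)/h)$, where $y_0\in\mathbb S^d$ and $h=\sqrt\epsilon\,\ell$. Thus $\gamma=ah^2$.
- **(B) A dilation.** $f\equiv\gamma$.

Passing from $M_0$ to $M_1$ moves part of the boundary of the tube by at most $\gamma$. We cover that part with overlapping cells of width $\ell$. Each cell carries an antipodal pair of bumps with height of order $\ell^2$, controlled by a parameter $t_j\in[2,3]$. The essential property is (3) below: within a cell, changing the manifold has less effect than changing $t_j$ by $\epsilon$.

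**Theorem 6.** *Let $\eta>0$. There are constants $a,\ell_0,K,C$ such that the following holds for $\ell\le\ell_0$, in both cases. There exist a set $E\subset\mathbb R^D$, subsets $E'$ and $E_j$ ($j\in\mathcal J$) of $E$, and functions $u:E\to\mathbb R$ and $\phi_j^0,\phi^1_j:E\times[2,3]\to\mathbb R$, such that:*

1. *$M_0,M_1\in\mathcal M$ and $H(M_0,M_1)=\gamma$.*
2. *For $i\in\{0,1\}$ and $t\in[2,3]^{\mathcal J}$, there is a symmetric tube $S^i_t$ around $M_i$ with*
$$S^i_t\cap E=\Big\{z\in E:\ u(z)\le\sum_j\phi^i_j(z,t_j)\Big\}.\tag{2}$$
*The set $S^i_t\setminus E$ does not depend on $i$ or $t$.*
3. *$|\mathcal J|\le C\ell^{1-D}$ and $V(E_j)\le C\ell^{D+1}$. The cells $E_j$ can be given $K$ colors so that cells of the same color are disjoint.*
4. *The function $\phi_j^i(z,\cdot)$ is continuous and nondecreasing, and it vanishes if $z\notin E_j$. Moreover,*
$$\phi_j^i(z,t)\le\phi_j^{1-i}(z,t+\epsilon)\qquad(2\le t\le3-\epsilon).\tag{3}$$
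5. *$\phi_j^0=\phi_j^1$ off $E'$. In case (A), $V(E')\le Ch^d\ell^2$.*

The proof is in Section 7.1.

### 3.2 Proof of the Lower Bound for Uniform Densities

**Proof of Theorem 1(a).** Use case (A) with $\ell=n^{-1/(D+1)}$, so that $\Lambda V(E_j)\le C$. Draw the $t_j$ independently with density $2(3-t)$ on $[2,3]$.

We pass from $M_0$ to $M_1$ one color at a time. For $0\le k\le K$, modify the set in (2) by using the superscript 1 for colors $1,\dots,k$ and the superscript 0 for the others. Let $\mathbb P_{(k)}$ be the law of the Poisson process with intensity $\Lambda$ on the resulting random set. Then $\mathbb P_{(0)}$ and $\mathbb P_{(K)}$ are the laws to be compared in Lemma 5. The intermediate sets need not belong to the model.

To compare $\mathbb P_{(k-1)}$ with $\mathbb P_{(k)}$, condition on all $t_j$ whose color is not $k$. The restrictions of the process to the cells of color $k$, and to the rest of space, are then independent. The last of these has the same law under both measures.

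Fix a cell $E_j$ of color $k$. Under superscript $i$, the support of the process in $E_j$ is almost surely $\{z:\tau_i(z)\le t_j\}$. Here $\tau_i(z)$ is the least value of $t_j$ for which $z$ belongs to the set, and $\tau_i(z)=3$ if there is none. Parts 4 and 5 of Theorem 6 give
$$|\tau_1-\tau_0|\le\epsilon\,\mathbf 1_{E'}.$$

Take the Poisson process with intensity $\Lambda$ on all of $E_j$ as the reference measure. The density of a configuration $X$ is $G_i(\max_{z\in X}\tau_i(z))$, where $\max\emptyset=2$ and
$$G_i(s)=\int_s^32(3-t)\exp\big(\Lambda V\{z\in E_j:\tau_i(z)>t\}\big)\,dt .$$
The exponential lies in $[1,C]$. Hence $G_i(s)\ge(3-s)^2$ and $|G_i'(s)|\le C(3-s)$, so $\sqrt{G_i}$ is $C$-Lipschitz.

Put $n_j=\Lambda V(E_j\cap E')\le C$. By Fubini's theorem,
$$|G_1(s)-G_0(s)|\le C(3-s)\,\Lambda\int_{E_j}|\tau_1-\tau_0|\le C(3-s)\,\epsilon n_j .$$
Therefore $|\sqrt{G_1}-\sqrt{G_0}|\le C\epsilon n_j$. The two maxima over $X$ differ by at most $\epsilon$. They differ only if $X$ meets $E'$, which has reference probability at most $n_j$. The squared Hellinger distance in this cell is thus at most
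$$C\epsilon^2n_j^2+C\epsilon^2n_j\le C\epsilon^2n_j .$$

Since $\mathsf{Hel}^2$ is subadditive over independent coordinates and jointly convex,
$$\mathsf{Hel}^2(\mathbb P_{(k-1)},\mathbb P_{(k)})\le C\epsilon^2\Lambda V(E')\le C\,\frac{n\,h^{d+4}}{\ell^2}.$$
Choose $h^{d+4}=c\,\ell^2/n=c\,\ell^{D+3}$ with $c$ small. Then $h\le\ell/2$, as required, because $D+3\ge d+4$. The triangle inequality over the $K$ colors gives $\mathsf{TV}(\mathbb P_{(0)},\mathbb P_{(K)})\le1/2$. Lemma 5 now yields $R_n(\eta,1)\ge ah^2/10\ge c\,n^{-r(d,D)}$. ∎

### 3.3 Proof of the Lower Bound for Unknown Densities

We now replace the indicator of the tube by a *signed* average of such indicators. The intensity becomes multilinear in the cell variables, so moments can be matched one cell at a time even though the cells overlap. The work lies in keeping the signed average close to the indicator of a single tube.

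Let $\mathcal I_L=\{0,\dots,L-1\}\times\{0,1\}$, and call the second coordinate the *label*. Write $(l,i)\preceq(l',i')$ if $l<l'$ or the pairs are equal. An *up-set* is a subset that contains everything above each of its elements. For a signed measure $\beta$ on $\mathcal I_L$, put
$$\|\beta\|=\max\{|\beta(U)|:U\text{ an up-set}\}.$$
Say that $\beta$ is *$\zeta$-close to the top $\iota\in\mathcal I_L$* if it has total mass 1, is supported on $\{\iota'\preceq\iota\}$, and satisfies $\|\beta-\delta_\iota\|\le\zeta$. Each singleton is a difference of two up-sets. So for $\zeta\le1$ such a $\beta$ has total variation norm at most $8L$.

**Lemma 7.** *Let $p,N\ge1$ be integers and let $0<\zeta<1$. There are $L\le C_pN\zeta^{-2p}$ and random signed measures $\beta^0,\beta^1$ on $\mathcal I_L$, taking finitely many values, such that:*

1. *$\mathbb E(\beta^0)^{\otimes s}=\mathbb E(\beta^1)^{\otimes s}$ for all $s\le p$;*
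2. *$\beta^i$ is always $\zeta$-close to some top, and this top has label $i$ with probability at least $1-2^{-N}$.*

The proof is in Section 7.2.

**Proof of Theorem 1(b).** We may assume $\alpha\le1$ and $\lambda\le3$. Put
$$\zeta_*=\frac{\lambda-1}{\lambda+1},\qquad p=\lceil3/\alpha\rceil,\qquad N=\lceil3\log_2n\rceil .$$
For $k=1,\dots,K$ in turn, apply Lemma 7 with
$$\zeta_k=\frac{\zeta_*}{K}\prod_{k'<k}\frac1{8L_{k'}},$$
obtaining a length $L_k$ and a pair of laws for color $k$. Since $K$ and $p$ are fixed, every $L_k$ is at most a fixed power of $\log n$. Use case (B) with
$$\ell=n^{-(1+\alpha)/(D+1)},\qquad\epsilon=\frac1{4\max_kL_k}.$$

For $\iota=(l,i)$, write $\phi_j(z,\iota)=\phi^i_j(z,2+l\epsilon)$. By part 4 of Theorem 6, this is nondecreasing in $\iota$. Under hypothesis $i$, give each cell $j$ an independent copy $\beta_j$ of the measure $\beta^i$ for its color. For $z\in E$, define
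$$\mu(z)=\int\mathbf 1\Big\{u(z)\le\sum_j\phi_j(z,\iota_j)\Big\}\prod_j\beta_j(d\iota_j).\tag{4}$$
Off $E$, let $\mu$ be the common indicator of the tubes.

*The intensity belongs to the model.* Let $S$ be the set whose indicator is obtained by replacing each $\beta_j$ with the point mass at its top. If $z\in E\setminus S$, monotonicity shows that the integrand in (4) vanishes on the support of $\prod_j\beta_j$. So $\mu(z)=0$.

Now let $z\in E\cap S$. At most one cell of each color contains $z$, and the other cells integrate out because their measures have mass 1. Replace the remaining measures by point masses at their tops, in decreasing order of color. With the other variables fixed, the integrand is the indicator of an up-set in the variable of color $k$. Hence
$$|\mu(z)-1|\le\sum_{k=1}^K\zeta_k\prod_{k'<k}8L_{k'}=\zeta_* .$$
This holds for any choice of labels, so $0\le\mu\le2$ always.

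Under hypothesis $i$, all tops have label $i$ except with probability $|\mathcal J|2^{-N}\le Cn^2\cdot n^{-3}$. In that case $S$ is one of the tubes $S_t^i$, the function $\mu$ varies on $S$ by a factor at most $\lambda$, and $\Lambda\int\mu\ge2n$.

*The two hypotheses are close.* Change the law of $\beta_j$ from $\beta^0$ to $\beta^1$ one cell at a time, conditioning on all the other measures. Off $E_j$, the function $\mu$ does not depend on $\beta_j$. On $E_j$ it is linear in $\beta_j$. So $\mathbb E[\mu(z_1)\cdots\mu(z_s)]$ is the same under both laws for $s\le p$.

The process on $E_j$ has $s$ points, at $z_1,\dots,z_s$, with density
$$\frac{\Lambda^s}{s!}\,\mathbb E\Big[e^{-\Lambda\int_{E_j}\mu}\,\mu(z_1)\cdots\mu(z_s)\Big].$$
Expand the exponential. All terms of total degree at most $p$ in $\mu$ agree. With $x=2\Lambda V(E_j)\le Cn^{-\alpha}$, the other terms have total $L^1$ norm at most
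$$\sum_{s+s'>p}\frac{x^{s+s'}}{s!\,s'!}\le C_p\,x^{p+1}\le C_p\,n^{-3}.$$
Summing over the at most $Cn^2$ cells gives $\mathsf{TV}(\mathbb P_0,\mathbb P_1)\to0$.

By Lemma 5, $R_n(\eta,\lambda)\ge a\epsilon\ell^2/10$. This exceeds $n^{-2/(D+1)-\alpha}$ for large $n$, because $2/(D+1)<1$ and $1/\epsilon$ is at most a power of $\log n$. Both manifolds are round spheres centered at the origin, which gives the last assertion. ∎

The bound also holds arbitrarily near the fiberwise law of GPVW. For these spheres, that law has density proportional to $|\bar z|^{-d}$, where $\bar z$ consists of the first $d+1$ coordinates of $z$. Multiplying (4) by this fixed function changes only constants. The joint density of $(\xi,Z)$ is then constant on its support up to the factor $\lambda$.

## 4. Upper Bound

The estimators below serve to establish the rates and are not meant to be computed.

**Minimum Distance Estimation.** For a class $\mathcal C$ of sets, put
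$$\varrho_{\mathcal C}(Q,Q')=\sup_{B\in\mathcal C}\big|\sqrt{Q(B)}-\sqrt{Q'(B)}\big|.$$
Let $Q_n$ be the empirical measure of $n$ observations. If $\mathcal C$ has finite VC dimension, then $\varrho_{\mathcal C}(Q,Q_n)\le C\sqrt{\log n/n}$ with probability at least $1-1/n$, where $C$ depends only on that dimension. This is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1).

Fix a countable subset of $\mathcal Q(\eta,\lambda)$ that is dense in total variation. The *minimum distance estimator* for $\mathcal C$ is its first element $Q'$ that minimizes $\varrho_{\mathcal C}(\cdot,Q_n)$ to within $1/n$. With probability at least $1-1/n$,
$$\varrho_{\mathcal C}(Q,Q')\le C\sqrt{\log n/n}.\tag{5}$$
The loss is bounded, so the exceptional events contribute $O(1/n)$ to the risk. We work on their complement.

A *cap* in an $m$-dimensional subspace $\Pi$ is the intersection of its unit sphere with a closed half-space. A *slab* is a set
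$$W=\{x+y+s\theta:\ y\perp\Pi,\ |y|\le h,\ \theta\in A,\ s_1\le s\le s_2\},$$
where $A$ is a cap in $\Pi$ and $s_1>0$. Its volume element is $s^{m-1}dy\,d\theta\,ds$, where $d\theta$ is counting measure if $m=1$. From now on, $\mathcal C$ is the class of all slabs and ellipsoids. These sets are semialgebraic of bounded complexity, so $\mathcal C$ has finite VC dimension.

**Outline of proof.**

1. Split the data.
2. Estimate the support from the first half. This proves part (b).
3. Count points of the second half in thin slabs near the estimated boundary. This shows that the true tube is nearly symmetric about the estimated manifold, on average over each cap.
4. Show that symmetry on average forces the two manifolds to be close.
5. Combine the bounds to prove part (a).

**Step 1: Data Splitting.** Only constants are affected if we assume two independent samples of size $n$.

**Step 2: Pilot Estimator.** Let $\tilde Q$ be the minimum distance estimator for $\mathcal C$ from the first sample. Denote its manifold, tube and defining function by $\tilde M,\tilde S,\tilde\Psi$. By (5) and the lower bound on the densities,
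$$V(B)\le C\log n/n\quad\text{for every }B\in\mathcal C\text{ contained in }S\setminus\tilde S\text{ or in }\tilde S\setminus S.\tag{6}$$
Lemma 4 gives
$$H(S,\tilde S)\le b_n:=C(\log n/n)^{2/(D+1)},\qquad H(M,\tilde M)\le4b_n .$$
This proves Theorem 2(b).

**Step 3: Averaging over Slabs.** Now let $\lambda=1$. Put $\mathcal L=\{|\tilde\Psi|\le4b_n\}$. Let $\hat Q$ be the minimum distance estimator from the second sample for the class
$$\mathcal C'=\mathcal C\cup\{B\cap\mathcal L:B\in\mathcal C\}\cup\{\mathcal L\},$$
and let $\hat M,\hat S$ be its manifold and tube.

Given the first sample, $\mathcal C'$ is a fixed class of bounded VC dimension. As in Step 2, $H(S,\hat S)\le b_n$, provided the constant in $b_n$ is large enough. By Lemma 4, both $S$ and $\hat S$ agree with $\tilde S$ off $\mathcal L$.

Define the *asymmetry* of a tube and a bandwidth by
$$F_S(x,\theta)=\rho_S(x,\theta)^m-\rho_S(x,-\theta)^m,\qquad h_n=(b_n\log n/n)^{1/(d+4)}.$$

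**Lemma 8.** *For large $n$, every $x\in\hat M$ and every cap $A$ in $T_x^\perp\hat M$ satisfy $\big|\int_AF_S(x,\theta)\,d\theta\big|\le Ch_n^2$. The same holds with $(M,S)$ and $(\hat M,\hat S)$ exchanged.*

*Proof.* By (5), for $B\in\mathcal C'$,
$$|Q(B)-\hat Q(B)|\le C\sqrt{V(B)\log n/n}.\tag{7}$$
We have $V(\mathcal L)\le Cb_n$ and $V(S\setminus\mathcal L)=V(\hat S\setminus\mathcal L)\ge c$. Also $1-Q(\mathcal L)=V(S\setminus\mathcal L)/V(S)$, and likewise for $\hat Q$. So (7) with $B=\mathcal L$ gives
$$|V(S)-V(\hat S)|\le C\sqrt{b_n\log n/n}.$$

Let $W$ be the slab at $x$ with cap $A$, width $h_n$ and radial range $[\sigma-s_0,\sigma+s_0]$. By Lemmas 3 and 4, its pairs $(x+y,\theta)$ lie within $o(1)$ of each of $UM$, $U\tilde M$ and $U\hat M$. Hence (1) gives $V(W\cap\mathcal L)\le Cb_nh_n^d$. Taking $B=W\cap\mathcal L$ in (7),
$$|V(S\cap W)-V(\hat S\cap W)|=|V(S)Q(B)-V(\hat S)\hat Q(B)|\le C\sqrt{b_nh_n^d\log n/n}=Ch_n^{d+2}.$$

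On the other hand,
$$V(S\cap W)-V(\hat S\cap W)=\frac1m\int_{|y|\le h_n}\int_A(\rho_S^m-\rho_{\hat S}^m)(x+y,\theta)\,d\theta\,dy .$$
Expand the integrand in $y$. The linear term integrates to zero and the remainder is $O(h_n^2)$. Therefore
$$\Big|\int_A(\rho_S^m-\rho_{\hat S}^m)(x,\theta)\,d\theta\Big|\le Ch_n^2 .$$
Apply this to $A$ and to $-A$, and use that $F_{\hat S}=0$ on $U\hat M$. The argument is symmetric in $Q$ and $\hat Q$. ∎

**Step 4: Relating Asymmetry and Hausdorff Distance.** Lemma 4 used a single common normal, but Lemma 8 controls only averages over directions. In a typical direction, the tilt between two manifolds at distance $\delta$ can contribute order $\sqrt\delta$ to the asymmetry, which is more than the displacement itself. The next proof shows that this contribution is a derivative along the manifold, and removes it by integration by parts.

**Lemma 9.** *There is $\delta_0>0$ with the following property. Let $S$ be a symmetric tube around $M$, let $M'\in\mathcal M$ satisfy $H(M,M')\le\delta_0$, and let $0<\gamma\le\delta_0$. Suppose that $|\int_AF_S(x,\theta)\,d\theta|\le\gamma$ for every $x\in M'$ and every cap $A$ in $T_x^\perp M'$. Then*
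$$\max_{x\in M'}d_M(x)\le C\gamma\,(\log(1/\gamma))^{(m-1)/2}.$$

*Proof.* Let $\delta=H(M,M')$. For $(x,\theta)\in UM'$, let $P$ and $P'$ be the projections onto $T_{\pi(x)}M$ and $T_xM'$. Put
$$f=x-\pi(x),\qquad g=\langle f,\theta\rangle,\qquad\omega=P\theta .$$
By Lemma 3, $\|P-P'\|\le C\sqrt\delta$. Hence $|\omega|\le C\sqrt\delta$ and $|P'f|\le C\sqrt\delta\,|f|$.

For a unit vector $e\in T_xM'$, let $\nabla_e$ be the derivative along a curve in $UM'$ on which $\dot x=e$ and $\theta$ is parallel in the normal bundle. Thus $\dot\theta\in T_xM'$ and $|\dot\theta|\le1/\kappa$. Write $\nabla g\in T_xM'$ for the corresponding gradient.

The range of $D\pi$ is $T_{\pi(x)}M$, and $D\pi=P+O(|f|)$. So
$$\nabla_eg=-\langle D\pi\,e,\omega\rangle+\langle P'f,\dot\theta\rangle=-\langle e,\omega\rangle+O(\sqrt\delta\,|f|).$$
Since $P'\omega=(I-P+P')\omega$, this gives
$$\omega=-(I-P+P')^{-1}\nabla g+O(\sqrt\delta\,|f|).\tag{8}$$

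The vector $\theta-\omega$ is normal to $M$ at $x-f$, so $F_S(x-f,\theta-\omega)=0$. Therefore
$$F_S(x,\theta)=\langle F_1,f\rangle+\langle F_2,\omega\rangle,$$
where $F_1$ and $F_2$ are the two partial gradients of $F_S$, averaged over the segment from $(x-f,\theta-\omega)$ to $(x,\theta)$.

On $UM$ we have $\rho_S=\sigma+O(\eta)$ and $\partial_x\rho_S=-\nabla\Psi/\langle\nabla\Psi,\theta\rangle=-\theta+O(\eta)$. Hence $F_1=-c_1\theta+O(\eta+\sqrt\delta)$, where $c_1=2m\sigma^{m-1}$. Put $X=-P'(I-P+P')^{-1}F_2$. By (8),
$$F_S=-c_1g+\langle X,\nabla g\rangle+O\big((\eta+\sqrt\delta)|f|\big)\quad\text{on }UM'.\tag{9}$$

The quantities $f,\theta,P,P'$ have bounded derivatives $\nabla_e$, and $F_S$ has bounded second derivatives. So $\operatorname{div}X:=\sum_k\langle\nabla_{e_k}X,e_k\rangle$ is bounded, where $(e_k)$ is an orthonormal basis of $T_xM'$.

Let $p\ge2$, and integrate over $UM'$ with respect to $dx\,d\theta$. Parallel transport preserves $d\theta$. The divergence theorem on $M'$, applied to the vector field $x\mapsto\int g_+^pX\,d\theta$, therefore gives
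$$\Big|\iint g_+^{p-1}\langle X,\nabla g\rangle\Big|=\frac1p\Big|\iint g_+^p\operatorname{div}X\Big|\le\frac Cp\iint g_+^p .$$

Let $\varphi=|(I-P')f|$, so that $|f|/2\le\varphi\le|f|$. On each fiber, $\int g_+^q\,d\theta=I_q\varphi^q$, where
$$I_q=\int_{\mathbb S^{m-1}}(\theta_1)_+^q\,d\theta\asymp q^{-(m-1)/2}\qquad(q\ge1).$$
The superlevel sets of $g_+^{p-1}$ in a fiber are caps. By hypothesis, then, $|\int F_S\,g_+^{p-1}d\theta|\le\gamma\varphi^{p-1}$. Multiply (9) by $g_+^{p-1}$ and integrate to obtain
$$\Big(c_1-\frac Cp-C(\eta+\sqrt\delta)\Big)I_p\int_{M'}\varphi^p\le\gamma\int_{M'}\varphi^{p-1}.$$

Take $p=\log(1/\gamma)$. If $\eta_0$ and $\delta_0$ are small, the first factor is at least $c_1/2$. Hölder's inequality and $\mathsf{Vol}(M')\le C$ give
$$\|\varphi\|_{L^p(M')}\le C\gamma\,p^{(m-1)/2}.$$
Finally, let $\delta'=\max_{M'}d_M$; we may assume $\delta'\ge\gamma$. Since $|f|=d_M$ is 1-Lipschitz, $\varphi\ge\delta'/4$ on a subset of $M'$ with volume at least $c\gamma^d$. Thus $\|\varphi\|_{L^p}\ge(\delta'/4)(c\gamma^d)^{1/p}\ge c\delta'$. ∎

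**Step 5: Final Estimator.**

**Proof of Theorem 2(a).** We have $H(M,\hat M)\le4b_n\to0$. Apply Lemmas 8 and 9 with $\gamma=Ch_n^2$, once in each direction. This gives
$$H(M,\hat M)\le C(\log n)^{(m-1)/2}h_n^2 .$$
By the definition of $h_n$, we have $h_n^2\le C(\log n/n)^{r(d,D)}$. ∎

## 5. Round Fibers

When $\eta=0$, the pilot estimator already attains the exponent of GPVW for every $\lambda$.

**Proof of Theorem 2(c).** Let $\delta=H(M,\tilde M)$, which is at most $4b_n$. Suppose that $\delta=d_{\tilde M}(x)>0$ with $x\in M$; the other case is symmetric. Write $x=\tilde x+\delta e$, where $\tilde x$ is the nearest point of $\tilde M$. Consider the slab of points $z=\tilde x+y+s\theta$ with
$$y\in T_{\tilde x}\tilde M,\quad|y|\le c_2\sqrt\delta,\qquad(\tilde x,\theta)\in U\tilde M,\quad\langle\theta,e\rangle\ge\tfrac34,\qquad\tfrac\delta4\le s-\sigma\le\tfrac\delta2 .$$

Since $\nabla d_{\tilde M}(\tilde x+s\theta)=\theta\perp y$, we have $d_{\tilde M}(z)=s+O(c_2^2\delta)>\sigma$ if $c_2$ is small. By Lemma 3, the geodesic of $M$ from $x$ with velocity $P_xy$ reaches $x+y+O(c_2\delta)$ at time 1. Hence
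$$d_M(z)\le|s\theta-\delta e|+Cc_2\delta\le s-\tfrac34\delta+C\delta^2+Cc_2\delta\le\sigma .$$
So the slab lies in $S\setminus\tilde S$. Its volume is at least $c\delta^{1+d/2}$, and (6) completes the proof. ∎

The matching lower bound $cn^{-2/(d+2)}$ for $\mathcal Q(0,1)$ is the two-point bound of GPVW. It also follows from case (A), where the round tubes around $M_0$ and $M_1$ differ by a set of volume $O(h^{d+2})$. This completes the table in Section 1.

## 6. Conclusion and Open Questions

In codimension at least two, the exponent $2/(d+2)$ is lost in every $C^2$ neighborhood of the round model, even when the fibers remain symmetric. Several points deserve further study.

1. No fixed amount of additional smoothness removes the dependence on $D$. Suppose that $w$ must have $k\ge2$ derivatives bounded by $\eta$. In case (B), replace $\ell^2(\cdot)_+^3$ by $\ell^k(\cdot)_+^{k+1}$ in (10) below, and replace $\ell^2$ by $\ell^k$ in the definitions of $\gamma$ and $E$. Then $V(E_j)\le C\ell^{D-1+k}$, and the proof of Theorem 1(b) gives the lower bound $n^{-k/(k+D-1)-\alpha}$.
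2. The exponents are exact, but the lower-order factors are not. A power of $\log n$ separates the bounds for uniform densities, and a factor $n^{o(1)}$ separates them for unknown densities.
3. Our symmetry assumption concerns the support. We do not assume $\mathbb E(Z\mid\xi)=0$, so Theorem 1 does not conflict with the results for centered noise cited in Section 1. Models in which the conditional law of $Z$ is itself exactly symmetric are not covered.
4. The densities in Section 3.3 vary rapidly near the boundary. For Hölder densities, the exponent must lie between $2/(D+1)$ and $r(d,D)$. We do not know its value.

## 7. Appendix

### 7.1 Proof of Theorem 6

*The manifolds.* Clearly $H(M_0,M_1)=\gamma$. The manifold $M_1$ is the image of $M_0$ under a diffeomorphism within $Ca$ of the identity in $C^2$. For small $a$, Lemma 3 shows that its reach is at least $3\kappa/2$. This proves part 1.

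*Coordinates.* Write $z=(\bar z,z')\in\mathbb R^{d+1}\times\mathbb R^{m-1}$, and work in $O=\{d_{M_0}<\kappa\}$. Let $\mathrm{sd}_i(\bar z)$ be the signed distance to $M_i$, viewed as a hypersurface of $\mathbb R^{d+1}$. Put
$$y(z)=\bar z/|\bar z|,\qquad v^i(z)=(\mathrm{sd}_i(\bar z),z')\in\mathbb R^m .$$
These maps have bounded first and second derivatives on $O$, by Lemma 3. Also $|v^i|=d_{M_i}$ and $|v^1-v^0|\le\gamma$. The reflection $x+v\mapsto x-v$ in a normal space of $M_i$ changes the sign of $v^i$.

The map $y$ is constant on the fibers of $M_0$. In case (B) it is also constant on those of $M_1$. In case (A), the region $\{|y-y_0|>2h\}$ is a union of fibers common to both manifolds, and $v^0=v^1$ there. All other fibers stay in $\{|y-y_0|\le2h\}$, and $2h\le\ell$.

*The tubes.* In case (A), let $\mathcal Y=\{y_0\}$. In case (B), let $\mathcal Y$ be a maximal $\ell$-separated subset of $\mathbb S^d$. Let $\mathcal V$ be a maximal $\ell/2$-separated subset of $\sigma\mathbb S^{m-1}$. For $j=(y_j,v_j)\in\mathcal J=\mathcal Y\times\mathcal V$, define
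$$\Delta^i_j(z)=\min_\pm|v^i(z)\pm v_j|,\qquad\psi^i_j(z,t)=a\ell^2\,\chi\Big(\frac{y(z)-y_j}{\ell}\Big)\Big(t-\frac{\Delta^i_j(z)^2}{\ell^2}\Big)_+^3 .\tag{10}$$
For small $\ell$ and $t\in[2,3]$, these are $C^2$ functions with compact support in $O$. Extend them by zero.

Their supports have bounded overlap. So $w^i_t=\sum_j\psi_j^i(\cdot,t_j)$ has $C^2$ norm at most $Ca$ and satisfies $0\le w_t^i\le Ca\ell^2$. Fix $a\le1$ so that $Ca\le\min(\eta,1)$.

By the description of the fibers above, the factor $\chi$ in (10) is constant on each fiber of $M_i$. The last factor is even in $v^i$. Hence
$$S^i_t=\{d_{M_i}\le\sigma+w_t^i\}$$
is a symmetric tube around $M_i$.

*The cells.* Put $u=|v^0|-\sigma$ and
$$E=\{|u|\le2\ell^2\},\qquad E'=E\cap\{v^0\ne v^1\},\qquad E_j=E\cap\{|y-y_j|\le2\ell,\ \Delta_j^0\le2\ell\}.$$
Since $\gamma\le\ell^2$ and $0\le w^i_t\le\ell^2$, all the tubes agree off $E$. The coordinates $(y,v^0)$ have Jacobian bounded above and below, which gives the volume bounds in parts 3 and 5. Each $E_j$ meets a bounded number of other cells, so greedy coloring uses a bounded number $K$ of colors.

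For $z\in E'$, let $j(z)$ be the first index with $|y(z)-y_j|\le\ell$ and $\Delta_j^0(z)\le\ell$. Such an index exists by the choice of $\mathcal Y$ and $\mathcal V$. Define
$$\phi_j^0=\psi_j^0,\qquad\phi_j^1=\psi_j^1+\big(|v^0|-|v^1|\big)\,\mathbf 1\{z\in E',\ j(z)=j\}.$$
Then (2) holds, as do all the claims in parts 4 and 5 other than (3).

*Proof of (3).* Let $z\in E_j$. The two values of $(\Delta_j^i)^2/\ell^2$ differ by at most $5\gamma/\ell$, which is at most $\epsilon/2$ for small $\ell$. So
$$\psi^i_j(z,t)\le\psi_j^{1-i}(z,t+\epsilon/2).$$
This proves (3) unless $z\in E'$ and $j=j(z)$.

In that case $\partial_t\psi^0_j\ge3a\ell^2$ on $[2,3]$. So $\psi^0_j$ increases by at least $\gamma$ over any interval of length $\epsilon/2$. Since $|\phi^1_j-\psi^1_j|\le\gamma$, we obtain, suppressing $z$,
$$\phi^1_j(t)\le\psi^0_j(t+\tfrac\epsilon2)+\gamma\le\phi^0_j(t+\epsilon),\qquad\phi^0_j(t)\le\psi_j^0(t+\tfrac\epsilon2)-\gamma\le\phi^1_j(t+\epsilon).\quad∎$$

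### 7.2 Proof of Lemma 7

The measures have mass 1, so it suffices to match the moments of order exactly $p$.

Let $B$ be a power of 2, to be chosen, and put $L=(N+1)B$. For $0\le k\le N$, *block $k$* is the range $kB\le l<(k+1)B$. For $k\ge1$, let $\mathcal G_k$ be the set of signed measures of mass 1 and norm at most 3 that are supported on $\{l<kB\}$.

For $g\in\mathcal G_k$, $0\le\tau\le\zeta/4$ and $l$ in block $k$, put
$$x_l^i=(1-\tau)\delta_{(l,i)}+\tau g,\qquad\Gamma^i_k(\tau,g)=\frac1B\sum_{l\text{ in block }k}(x^i_l)^{\otimes p}.$$
For $k=0$ we allow only $\tau=0$. Each $x_l^i$ is $\zeta$-close to the top $(l,i)$. Call the sum of the absolute coefficients of a finite linear combination its *weight*.

*Claim.* For some $B\le C_p\zeta^{-2p}$ and all $k<N$, the tensor $\Gamma^1_k(\tau,g)-\Gamma^0_k(\tau,g)$ is a linear combination of tensors $\Gamma^0_{k+1}(\tau',g')$ with weight at most $1/2$.

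In words, a change of label in one block can be imitated, with half the probability, by measures whose tops lie in the next block.

*Proof of the Claim.* Let $e_l=x_l^1-x_l^0$. An up-set separates $(l,0)$ from $(l,1)$ for at most one $l$. So $\|\sum_l\pm e_l\|\le1$ for every choice of signs.

Let $l_s$ be the left endpoint of the dyadic interval of length $2^s$ containing $l$. Then
$$x^i_l=x^i_{kB}+\sum_{0\le s<\log_2B}\big(x^i_{l_s}-x^i_{l_{s+1}}\big).\tag{11}$$
Each term depends on $l$ only through its dyadic interval at one scale. For fixed $s$ and $i$, an up-set gives nonzero mass to the increment of at most one interval. So any signed sum of these increments over the intervals has norm at most 1. The first term in (11) has norm at most 3.

Now write
$$(x_l^1)^{\otimes p}-(x_l^0)^{\otimes p}=\sum_{q_0=1}^p(x_l^1)^{\otimes(q_0-1)}\otimes e_l\otimes(x_l^0)^{\otimes(p-q_0)},$$
and insert (11). This expresses $B(\Gamma^1_k-\Gamma^0_k)$ as a sum of $p(1+\log_2B)^{p-1}$ tensors of the form
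$$\sum_lf_1(l)\otimes\cdots\otimes f_p(l).\tag{12}$$
Here $f_{q_0}(l)=e_l$ for one index $q_0$. Every other factor $f_q(l)=f_q[J_q(l)]$ is a term of (11), and depends only on the dyadic interval $J_q(l)$ containing $l$ at a fixed scale.

Take independent random signs $\varepsilon_{q,J}$, and put
$$X_q=\sum_J\varepsilon_{q,J}\,f_q[J]\quad(q\ne q_0),\qquad X_{q_0}=\sum_le_l\prod_{q\ne q_0}\varepsilon_{q,J_q(l)} .$$
All these measures have norm at most 3, and (12) equals $\mathbb E[X_1\otimes\cdots\otimes X_p]$.

The tensor $\Gamma_k^1-\Gamma_k^0$ is symmetric, so we may symmetrize each term and apply the polarization identity
$$\operatorname{Sym}(X_1\otimes\cdots\otimes X_p)=\frac1{2^pp!}\sum_{\varepsilon\in\{\pm1\}^p}\varepsilon_1\cdots\varepsilon_p\Big(\sum_q\varepsilon_qX_q\Big)^{\otimes p}.$$
Thus $\Gamma^1_k-\Gamma^0_k$ is a combination of powers $X^{\otimes p}$ with weight at most $C_p(1+\log_2B)^{p-1}/B$. Each $X$ has norm at most 1 and is supported on $\{l<(k+1)B\}$.

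We finish with two applications of Lagrange interpolation. First, $s\mapsto(X+s\delta_{(0,0)})^{\otimes p}$ is a polynomial of degree at most $p$. So $X^{\otimes p}$ is a combination, with weight at most $C_p$, of its values at $p+1$ fixed points $s\in[2,3]$. For such $s$, the measure $X+s\delta_{(0,0)}$ has mass in $[s-1,s+1]$ and norm at most $s+1$. Dividing it by its mass gives an element $g'\in\mathcal G_{k+1}$.

Second, $(g')^{\otimes p}$ is the value at $\tau'=1$ of the polynomial $\tau'\mapsto\Gamma^0_{k+1}(\tau',g')$. It is therefore a combination, with weight at most $C_p\zeta^{-p}$, of the values at $p+1$ equally spaced points of $[0,\zeta/4]$.

The total weight is at most $C_p\zeta^{-p}(1+\log_2B)^{p-1}/B\le C_p\zeta^{-p}B^{-1/2}$. This proves the Claim.

*Construction of the two laws.* Let $\nu^0_0=\nu^1_0$ be the unit mass at $\tau=0$. Apply the Claim repeatedly, separating positive and negative coefficients. This gives finitely supported positive measures $\nu_k^0,\nu_k^1$ on pairs $(\tau,g)$, each of mass at most $2^{-k}$, such that
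$$\int(\Gamma^1_k-\Gamma^0_k)\,d\nu^1_k=\int\Gamma^0_{k+1}\,d(\nu^0_{k+1}-\nu^1_{k+1})\qquad(0\le k<N).$$
Summing over $k$ and cancelling,
$$\sum_{k<N}\int\Gamma^1_k\,d\nu^1_k+\int\Gamma^0_N\,d\nu^1_N=\sum_{k\le N}\int\Gamma^0_k\,d\nu^0_k .$$

Each side is a positive combination of $p$-th powers of measures that are $\zeta$-close to a top. Taking total masses shows that the two sides have the same weight, and this weight is at least 1. After normalization, the left side defines the law of $\beta^1$ and the right side that of $\beta^0$. Every top on the right has label 0. Every top on the left has label 1 except in the last term, which has probability at most $2^{-N}$. ∎

## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics* 47, 177–204.

Aizenbud, Y. and Sober, B. (2021). Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.

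Arias-Castro, E., Pateiro-López, B. and Rodríguez-Casal, A. (2016). Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications* 126, 3716–3732.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society* 93, 418–491.

Gayraud, G. (1997). Estimation of functionals of density support. *Mathematical Methods of Statistics* 6, 26–46.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012a). Minimax manifold estimation. *Journal of Machine Learning Research* 13, 1263–1291.

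Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012b). Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics* 40, 941–963.

Kim, A. K. H. and Zhou, H. H. (2015). Tight minimax rates for manifold estimation under Hausdorff loss. *Electronic Journal of Statistics* 9, 1562–1582.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Niyogi, P., Smale, S. and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete and Computational Geometry* 39, 419–441.

Puchkin, N. and Spokoiny, V. (2019). Structure-adaptive manifold estimation. arXiv:1906.05014.

Rodríguez-Casal, A. (2007). Set estimation under convexity type assumptions. *Annales de l'Institut Henri Poincaré (B)* 43, 763–774.

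Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam.* Springer.
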